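# ON THE EXACT WORST CASE OF THE PROJECTION REFLECTION METHOD IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Matsushita and Xu proved that a shifted projection reflection method finds a point of a closed convex set in the interior of an obtuse cone within $\rho^2/(\mu(2-\mu))+1$ iterations, provided that the shifted cone meets the set. Here $\rho$ is a normalized initial distance and $\mu$ is a relaxation parameter. We find the exact worst-case coefficient of $\rho^2$, as $\rho\to\infty$ with fixed parameters, for every closed convex cone with nonempty interior other than the whole space, in dimension at least two. The coefficient depends on the cone only when the reflection is exact, and then only through one angle. For exact reflection and $1\le\mu<2$, the known bound can be improved asymptotically by the factor $2\exp(1)$ and no more.

2020 *Mathematics Subject Classification.* 47J25, 65K05, 90C25, 90C60.

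*Key words and phrases.* Projection reflection method, finite convergence, worst-case lower bound, obtuse cone.

## 1. INTRODUCTION

Let $H$ be a real Hilbert space of dimension at least two, let $C\ne H$ be a closed convex cone with nonempty interior, and let $D\subset H$ be closed and convex. We consider the problem

$$\text{find } u\in\operatorname{int}C\cap D,\tag{1.1}$$

which includes strict linear inequalities and strict linear matrix inequalities.

Rami, Helmke and Moore [8] showed, for a cone $D$, that alternating projections solve (1.1) in finitely many steps once $C$ is replaced by a translate $e+C$ that meets $D$, with $e\in\operatorname{int}C$. Bauschke and Kruk [2] proposed reflecting in $C$ when $C$ is obtuse, and their experiments suggested that this is faster than projecting. Cegielski [3] studied a relaxed version. Matsushita and Xu [7] combined these ideas in the iteration

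$$y_n=P_D(x_n),\qquad x_{n+1}=P_{e+C}^{\lambda}P_D^{\mu}(x_n)\qquad(n=0,1,\dots),\tag{1.2}$$

where $P^\lambda=(1-\lambda)I+\lambda P$. We allow $\lambda\in(0,2]$ and $\mu\in(0,2)$. The choice $\lambda=2$ gives the projection reflection method, and $\lambda=\mu=1$ gives alternating projections.

Call $(D,e,x_0)$ an *instance* if $e\in\operatorname{int}C$, $(e+C)\cap D\neq\emptyset$ and, to exclude a trivial case, $D\not\subset\operatorname{int}C$. Put

$$d=\operatorname{dist}(x_0,(e+C)\cap D),\qquad \gamma(e)=\operatorname{dist}(e+C,D\setminus\operatorname{int}C)>0.$$

Let $l$ be the least $n$ with $y_n\in\operatorname{int}C$, and let $N_C(\rho)$ be the supremum of $l$ over all instances with $d/\gamma(e)\le\rho$. For obtuse $C$ and $\lambda\in[1,2]$, Theorem 3.4 of [7] states that

$$N_C(\rho)\le\frac{\rho^2}{\mu(2-\mu)}+1.\tag{1.3}$$

This bound does not involve $\lambda$, so it leaves open whether reflection helps.

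More is known for $\lambda=\mu=1$. After numerical work by Taylor, Hendrickx and Glineur [9], Zamani and Glineur [11] obtained the exact rate of alternating projections for two intersecting closed convex sets. In our notation it reads $\operatorname{dist}(y_n,e+C)^2\le(2n)^{2n}(2n+1)^{-2n-1}d^2$, and it implies

$$N_C(\rho)\le\frac{\rho^2}{2\exp(1)}+1\qquad(\lambda=\mu=1).\tag{1.4}$$

For other parameters, linear rates are known for subspaces [5] and, with a reflection allowed, under regularity assumptions [4]. These rates depend on the pair of sets and do not determine $N_C(\rho)$.

Our purpose is to compute $\lim_{\rho\to\infty}N_C(\rho)/\rho^2$ for every $C$, obtuse or not, and all fixed $\lambda$ and $\mu$ (Theorem 3.7). For $\lambda<2$ the limit is

$$\frac{1/\lambda+1/\mu-1}{2\exp(1)},\tag{1.5}$$

whatever the cone. At $\lambda=2$ it jumps by an amount determined by an angle $\omega(C)$. In finite dimensions, $2\omega(C)$ is the largest angle between two normals to $C$ at one nonzero point. For example, the limit for $\lambda=2$ and $\mu=1$ is

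$$\frac1{4\exp(1)\cos^2\omega(C)}.$$

Reflection therefore halves the worst-case coefficient of alternating projections on the Lorentz cone, and leaves it unchanged on orthants and semidefinite cones of order at least three. The reason is that, near an edge of the cone, the reflection can act as a half-turn about the edge and sustain an undamped oscillation.

For $\lambda=2$ and $1\le\mu<2$, we deduce that (1.3) overestimates the worst case over all obtuse cones by exactly the asymptotic factor $2\exp(1)$. This worst case is approached by homogeneous linear systems in $\mathbb R^3$ that alternating projections solve in one iteration.

Section 2 defines $\omega(C)$ and proves an approximation lemma. Section 3 proves matching upper and lower bounds. Section 4 treats obtuse cones and shows that a different stopping test removes the jump. Section 5 concludes.

## 2. BASIC DEFINITIONS AND PRELIMINARIES

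We use the standard properties of metric projections [1], including the nonexpansiveness of $P^\lambda$ for $\lambda\in[0,2]$. A vector $\nu$ is *normal* to a convex set $A$ at $p\in A$ if $\langle\nu,p'-p\rangle\le0$ for all $p'\in A$. The positive polar cone is $C^*=\{y:\langle y,x\rangle\ge0\text{ for all }x\in C\}$, and $C$ is *obtuse* if $C^*\subset C$. The normals to $C$ at $q$ are the elements of $-C^*$ orthogonal to $q$. Our assumptions ensure that $C$ has a nonzero boundary point, and a unit normal at every boundary point.

Fix $\bar e$ such that the closed unit ball about $\bar e$ lies in $C$. Then $\|\nu\|\le-\langle\nu,\bar e\rangle$ for $\nu\in-C^*$. Hence, with $\kappa=\|\bar e\|$,

$$\|\nu\|+\|\nu'\|\le\kappa\|\nu+\nu'\|\qquad(\nu,\nu'\in-C^*).\tag{2.1}$$

If $C$ is obtuse, then $\langle\nu,\nu'\rangle\ge0$, and we take $\kappa=\sqrt2$ instead. We also have

$$\operatorname{dist}(x,C)<\varepsilon\ \Longrightarrow\ x+\varepsilon\bar e\in\operatorname{int}C.\tag{2.2}$$

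For a unit vector $q\in C$ and $\eta>0$, put

$$S_\eta(q)=\{\nu\in-C^*:\|\nu\|=1,\ \langle\nu,q\rangle\ge-\eta\}.$$

If $\nu$ is a unit normal to $C$ at $q'$ and $t>0$, then $\langle\nu,tq\rangle=\langle\nu,tq-q'\rangle$, so

$$\|q'-tq\|\le\eta t\ \Longrightarrow\ \nu\in S_\eta(q).\tag{2.3}$$

Define

$$\omega(C)=\frac12\lim_{\eta\downarrow0}\ \sup\{\angle(\nu,\nu'):q\in C,\ \|q\|=1,\ \nu,\nu'\in S_\eta(q)\}.$$

By (2.1), $\omega(C)<\pi/2$, and $\omega(C)\le\pi/4$ if $C$ is obtuse. In finite dimensions, compactness gives the description in Section 1. Thus $\omega(C)=0$ for the Lorentz cone, and $\omega(C)=\pi/4$ for $\mathbb R^n_+$ and for the cone of positive semidefinite $n\times n$ matrices when $n\ge3$.

For $0<\omega<\pi/2$, let $\nu^\pm=(0,\cos\omega,\pm\sin\omega)$ and

$$f(\xi)=\xi_2\cos\omega+|\xi_3|\sin\omega=\max_\pm\langle\nu^\pm,\xi\rangle,\qquad W=\{\xi\in\mathbb R^3:f(\xi)\le0\}.$$

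Then $\operatorname{dist}(\xi,W)\ge f(\xi)$, and

$$P_W(\xi)=(\xi_1,0,0)\quad\text{if } |\xi_3|\le\xi_2\tan\omega.\tag{2.4}$$

The next lemma finds an approximate copy of this wedge in $C$. It uses an approximate form of the optimality condition for pairs of maximal angle; compare [6].

**Lemma 2.1.** *Let $\omega=\omega(C)>0$. There are points $c_j\in C$ and linear isometries $U_j:\mathbb R^3\to H$ such that*

$$\|P_{C-c_j}(U_j\xi)-U_jP_W(\xi)\|\to0$$

*uniformly on bounded subsets of $\mathbb R^3$.*

*Proof.* Choose unit vectors $q_j\in C$ and $\nu_j^\pm\in S_{1/j^2}(q_j)$ with $\langle\nu_j^+,\nu_j^-\rangle\to\cos2\omega$. The Gram matrix of $q_j,\nu_j^+,\nu_j^-$ tends to that of the basis $(1,0,0),\nu^+,\nu^-$. For large $j$, orthonormalization therefore gives isometries $U_j$ with $U_j(1,0,0)-q_j\to0$ and $U_j\nu^\pm-\nu_j^\pm\to0$. Put $c_j=jq_j$ and $C_j=C-c_j$, so that $0\in C_j$.

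We claim that if $\nu_j\in S_{\eta_j}(q_j)$ and $\eta_j\to0$, then

$$\limsup_j\langle\nu_j,U_j\xi\rangle\le0\qquad(\xi\in W).\tag{2.5}$$

The cone $W$ is generated by $\pm(1,0,0)$ and the two vectors $(\cos2\omega)\nu^\pm-\nu^\mp$. The claim is clear for $\pm(1,0,0)$. For fixed $t\in(0,1/2)$, the normalization of $\nu_j^\pm+t\nu_j$ lies in $S_{2/j^2+\eta_j}(q_j)$. By the definition of $\omega$,

$$\langle\nu_j^\pm+t\nu_j,\nu_j^\mp\rangle\ge\|\nu_j^\pm+t\nu_j\|\cos2\omega-o(1).$$

Since $\|\nu_j^\pm+t\nu_j\|=1+t\langle\nu_j,\nu_j^\pm\rangle+O(t^2)$ uniformly in $j$, we obtain

$$\limsup_j\langle\nu_j,(\cos2\omega)\nu_j^\pm-\nu_j^\mp\rangle\le O(t).$$

Letting $t\downarrow0$ proves (2.5).

Now fix $\xi\in\mathbb R^3$ and put $\pi_j=P_{C_j}(U_j\xi)$, so that $\|\pi_j\|\le\|\xi\|$. If $U_j\xi\notin C_j$, the unit vector $\nu_j$ in the direction $U_j\xi-\pi_j$ lies in $S_{\|\xi\|/j}(q_j)$ by (2.3), and $\operatorname{dist}(U_j\xi,C_j)\le\langle\nu_j,U_j\xi\rangle$. By (2.5), this distance tends to zero whenever $\xi\in W$.

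For general $\xi$, put $\pi=P_W(\xi)$. Applying the last conclusion to $\pi$ gives $\|U_j\xi-\pi_j\|\le\|\xi-\pi\|+o(1)$. The vector $\xi-\pi$ is orthogonal to $\pi$ and is a nonnegative combination of $\nu^\pm$. Also $\langle\nu_j^\pm,\pi_j\rangle\le-\langle\nu_j^\pm,c_j\rangle\le1/j$. Hence

$$\|U_j\pi-\pi_j\|^2=\|U_j\xi-\pi_j\|^2-\|\xi-\pi\|^2+2\langle U_j(\xi-\pi),\pi_j\rangle\le o(1).$$

Both maps in the statement are nonexpansive, so the convergence is uniform on bounded sets. □

## 3. THE WORST-CASE NUMBER OF ITERATIONS OF THE SHIFTED PROJECTION REFLECTION METHOD

Put

$$\alpha=\frac2\lambda-1\ge0,\qquad\beta=\frac2\mu-1>0,\qquad\delta=\alpha+\beta,$$

and define a continuous nondecreasing function on $[0,\pi/2)$ by

$$K(\omega)=\begin{cases}\delta^2&\text{if }\lambda<2,\\(\beta+\tan^2\omega)^2\cos^2\omega&\text{if }\lambda=2,\ \mu\ge1,\\\beta^2+\tan^2\omega&\text{if }\lambda=2,\ \mu\le1.\end{cases}\tag{3.1}$$

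We begin with the upper bound. Let $\rho\ge1$, and scale an instance so that $\gamma(e)=1$ and $d\le\rho$. Write $A=e+C$, $u=P_{A\cap D}(x_0)$, $w_n=P_D^\mu(x_n)$ and $p_n=P_A(w_n)$. Define $a_n$ and $b_n$ by $w_n=x_n-2b_n$ and $x_{n+1}=w_n-2a_n$. Then

$$y_n=x_n-(1+\beta)b_n,\qquad p_n=w_n-(1+\alpha)a_n.\tag{3.2}$$

The vector $b_n$ is normal to $D$ at $y_n$, and $a_n\in-C^*$ is normal to $A$ at $p_n$.

The letter $M$ denotes positive constants depending only on $\lambda$, $\mu$ and $\kappa$. Constants in $O(\cdot)$ may also depend on $C$ and on auxiliary parameters, but not on $\rho$ or the instance.

We compare the iterates with points of the sets

$$Z_t=\{(\beta p+\alpha y)/\delta:\ p\in A,\ y\in D,\ \|p-y\|\le\delta t\}\qquad(t\ge0).$$

These sets increase with $t$, and $Z_0=A\cap D$. By convexity,

$$(1-s)Z_t+sZ_{t'}\subset Z_{(1-s)t+st'}\qquad(0\le s\le1).\tag{3.3}$$

**Lemma 3.1.** *For $z\in Z_t$ and every $n$,*

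$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-4\alpha\|a_n\|(\|a_n\|-t)-4\beta\|b_n\|(\|b_n\|-t).$$

*Proof.* Write $z=y+\beta g=p-\alpha g$ with $y\in D$, $p\in A$ and $\|g\|\le t$. By (3.2),

$$\begin{aligned}\|w_n-z\|^2&=\|x_n-z\|^2-4\langle b_n,y_n-y\rangle-4\beta\langle b_n,b_n-g\rangle,\\\|x_{n+1}-z\|^2&=\|w_n-z\|^2-4\langle a_n,p_n-p\rangle-4\alpha\langle a_n,a_n+g\rangle.\end{aligned}$$

Both $\langle b_n,y_n-y\rangle$ and $\langle a_n,p_n-p\rangle$ are nonnegative, and the Cauchy–Schwarz inequality finishes the proof. □

Next put

$$\Delta_n=\|a_n+2b_{n+1}+a_{n+1}\|^2+\alpha\|a_{n+1}-a_n\|^2+\beta\|b_{n+1}-b_n\|^2.$$

The middle term vanishes when $\lambda=2$, which is what allows $a_n$ to oscillate.

**Lemma 3.2.** *We have $\sum_{n\ge\rho}\Delta_n\le M\rho$.*

*Proof.* By (3.2),

$$\begin{aligned}p_n-p_{n+1}&=(1-\alpha)a_n+2b_{n+1}+(1+\alpha)a_{n+1},\\y_n-y_{n+1}&=(1-\beta)b_n+2a_n+(1+\beta)b_{n+1}.\end{aligned}$$

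Put $F_n=(1+\alpha)\|a_n\|^2+(\beta-1)\|b_n\|^2$. Expanding

$$2\langle a_{n+1},p_n-p_{n+1}\rangle+2\langle b_{n+1},y_n-y_{n+1}\rangle\le0$$

gives $\Delta_n-\|b_{n+1}-b_n\|^2\le F_n-F_{n+1}$. Expanding

$$\langle a_{n+1}-a_n,p_n-p_{n+1}\rangle+\langle b_{n+1}-b_n,y_n-y_{n+1}\rangle\le0$$

and dropping the term $\alpha\|a_{n+1}-a_n\|^2$ gives

$$\beta\|b_{n+1}-b_n\|^2\le\|a_n+b_n\|^2-\|a_{n+1}+b_{n+1}\|^2.$$

Therefore $\Delta_n\le E_n-E_{n+1}$, where

$$E_n=F_n+\frac{\|a_n+b_n\|^2}\beta=\alpha\|a_n\|^2+\frac{\|(1+\beta)a_n+b_n\|^2}{\beta(1+\beta)}+\frac{\beta^2\|b_n\|^2}{1+\beta}\ge0.$$

Since $\|a_0\|,\|b_0\|\le\rho$, we have $\sum\Delta_n\le E_0\le M\rho^2$. Lemma 3.1 with $z=u$ gives $\sum\|b_n\|^2\le M\rho^2$. By (2.1), $\|a_n\|\le\kappa(\sqrt{\Delta_n}+2\|b_{n+1}\|)$. It follows that $\sum E_n\le M\rho^2$. As $E_n$ is nonincreasing,

$$\sum_{n\ge\rho}\Delta_n\le E_{\lceil\rho\rceil}\le M\rho.\qquad\square$$

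Put $\sigma_n=\min\{\|a_n\|,\|b_n\|\}$ if $\lambda<2$, and $\sigma_n=\|b_n\|$ if $\lambda=2$.

**Lemma 3.3.** *Let $0<\sigma<K(\omega(C))^{-1/2}$ and $\varepsilon>0$. Suppose that $y_0,\dots,y_L\notin\operatorname{int}C$. Then all but $O(\rho)$ of the indices $n<L$ have both of the following properties:*

- *(a) there is $z_n\in Z_{\sigma_n+\varepsilon}$ with $\|x_n-z_n\|\le M(\sigma_n+1)$;*
- *(b) $\sigma_n\ge\sigma$.*

*If $C$ is obtuse and $\sigma<K(\pi/4)^{-1/2}$, the constants can be chosen independently of $C$ and $H$.*

*Proof.* Let $\eta\in(0,1)$ be small, independently of $\rho$ and the instance. By Lemma 3.2, we need only consider indices $n<L$ with $\Delta_n\le\eta^2$. Write $\approx$ for equality up to an error of norm at most $M\eta$. Then

$$b_{n+1}\approx b_n,\qquad a_n+a_{n+1}\approx-2b_n.$$

If $\lambda<2$, we also have $a_n\approx-b_n$. In either case $\sigma_n\approx\|b_n\|$, and (2.1) gives $\|a_n\|+\|a_{n+1}\|\le M(\sigma_n+\eta)$. By (3.2),

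$$y_j-p_j=(1-\beta)b_j+(1+\alpha)a_j.\tag{3.4}$$

The midpoints $\hat y=(y_n+y_{n+1})/2\in D$ and $\hat p=(p_n+p_{n+1})/2\in A$ therefore satisfy $\hat y-\hat p\approx-\delta b_n$, so

$$\|\hat y-\hat p\|\le\delta\sigma_n+M\eta.\tag{3.5}$$

The points $y_n,y_{n+1},p_n,p_{n+1}$ lie within $M(\sigma_n+1)$ of $x_n$. Thus $z_n=(\beta\hat p+\alpha\hat y)/\delta$ satisfies (a) when $\eta$ is small.

If $\lambda<2$, then $1\le\|y_n-p_n\|\le\delta\sigma_n+M\eta$ by (3.4), which gives (b) for small $\eta$.

Now let $\lambda=2$. Choose $\omega'\in(\omega(C),\pi/2)$ with $\sigma^2K(\omega')<1$, and suppose that (b) fails at $n$. For $j=n,n+1$, let $\nu_j$ be the unit vector in the direction $y_j-P_A(y_j)$. The vectors $a_n,a_{n+1},\nu_n,\nu_{n+1}$ are normal to $A$ at points within $M(\sigma+1)$ of $x_n$. By (2.3) and the definition of $\omega(C)$, there is $R=O(1)$ such that, if $\|x_n-e\|>R$, any two of these vectors satisfy

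$$\langle\nu,\nu'\rangle\ge\|\nu\|\|\nu'\|\cos2\omega'.\tag{3.6}$$

We show that (3.6) leads to a contradiction.

Put $b=-(a_n+a_{n+1})/2\approx b_n$. By (3.6),

$$(\|a_n\|+\|a_{n+1}\|)\cos\omega'\le2\|b\|.\tag{3.7}$$

For $\{j,j'\}=\{n,n+1\}$, formula (3.4) gives

$$y_j-p_j\approx a_j-(\beta-1)b=\frac{1+\beta}2a_j-\frac{1-\beta}2a_{j'}.$$

If $\beta\le1$, then (3.6) yields

$$1\le\operatorname{dist}(y_j,A)\le\langle\nu_j,y_j-p_j\rangle\le\frac{1+\beta}2\|a_j\|-\frac{1-\beta}2\|a_{j'}\|\cos2\omega'+M\eta.$$

Averaging over the two values of $j$ and using (3.7), we get

$$1\le\frac{\sin^2\omega'+\beta\cos^2\omega'}{\cos\omega'}\|b\|+M\eta.$$

If $\beta>1$, choose $j$ with $\|a_j\|\le\|a_{j'}\|$. Then $\|a_j\|\le\|b\|/\cos\omega'$ and

$$-\langle a_j,b\rangle=\|b\|^2+\tfrac14(\|a_j\|^2-\|a_{j'}\|^2)\le\|b\|^2.$$

Hence $\|a_j-(\beta-1)b\|^2\le(\beta^2+\tan^2\omega')\|b\|^2$, whereas $\|y_j-p_j\|\ge1$. In both cases

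$$1\le\sqrt{K(\omega')}\,(\sigma+M\eta)+M\eta,$$

which is false for small $\eta$.

So (b) can fail only if $\|x_n-e\|\le R$. We count the indices at which it fails. At each of them, $1\le\|y_n-p_n\|\le M(\|b_n\|+\eta)$. For small $\eta$, Lemma 3.1 then shows that the nonincreasing sequence $\|x_n-u\|^2$ drops by at least $1/M$. Between the first and the last such index it drops by at most $4R\rho$, because the two iterates are within $2R$ of each other and within $\rho$ of $u$. There are therefore $O(\rho)$ such indices.

For the last assertion, take $\kappa=\sqrt2$ and $\omega'=\pi/4$. Then (3.6) always holds and $R$ is not needed. □

The next proof uses a moving reference point, a device due to Zamani and Glineur [10]. We move it only when $\sigma_n$ falls below one of finitely many levels, so that the oscillation contributes only to the error term.

**Proposition 3.4.** *We have*

$$\limsup_{\rho\to\infty}\frac{N_C(\rho)}{\rho^2}\le\frac{K(\omega(C))}{4\delta\exp(1)}.$$

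*The same inequality holds for the supremum of $N_C(\rho)$ over all obtuse $C$ and all $H$, with $K(\pi/4)$ on the right.*

*Proof.* Fix $\sigma$ as in Lemma 3.3 and an integer $m\ge2$, and put $\varepsilon=\sigma/m^3$. Suppose that $y_0,\dots,y_L\notin\operatorname{int}C$. Call $n<L$ *regular* if it satisfies (a) and (b). For $1\le i\le m$, define

$$s_i=\sigma\prod_{j=1}^{i-1}\Bigl(1+\frac j{m^2}\Bigr),\qquad t_i=s_i\Bigl(1-\frac{i^2}{m^2}\Bigr),\qquad\tau_i=\frac{ms_m}{is_i}.$$

Then $\tau_i$ decreases with $i$, $\tau_m=1$, $t_m=0$ and $s_i-t_i\ge m\varepsilon$. Moreover,

$$\tau_i^2s_i(s_i-t_i)=s_m^2,\qquad\tau_{i-1}t_{i-1}=\tau_it_i+(\tau_{i-1}-\tau_i)s_i.\tag{3.8}$$

The second identity, for $i\ge2$, holds because $\tau_{i-1}(s_i-t_{i-1})$ and $\tau_i(s_i-t_i)$ both equal $is_m/m$.

We maintain a level $i$ and a point $z\in Z_{t_i+\varepsilon}$, and follow the quantity $V=\tau_i^2\|x_n-z\|^2$. Initially $i=m$ and $z=u$, so $V\le\rho^2$. For $n=0,\dots,L-1$, we perform two operations.

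First, if $n$ is regular, then as long as $\sigma_n<s_i$ we replace

$$z\ \text{ by }\ \frac{\tau_iz+(\tau_{i-1}-\tau_i)z_n}{\tau_{i-1}},\qquad\text{and}\qquad i\ \text{ by }\ i-1.$$

By (b), this never happens at $i=1$, so there are at most $m-1$ replacements altogether. By (a), (3.3) and (3.8), each replacement preserves the condition $z\in Z_{t_i+\varepsilon}$. It increases $\sqrt V$ by at most $\tau_1M(s_m+1)=O(1)$.

Second, we pass from $x_n$ to $x_{n+1}$. If $n$ is regular, then now $\sigma_n\ge s_i$. By Lemma 3.1 and (3.8), $V$ decreases by at least

$$4\delta\tau_i^2s_i(s_i-t_i-\varepsilon)\ge4\delta(1-1/m)s_m^2.$$

If $n$ is not regular, Lemma 3.1 and the inequality $-4s(s-t)\le t^2$ show that $V$ increases by at most $\delta\tau_1^2s_m^2=O(1)$.

The irregular steps add $O(\rho)$ to $V$ in total. By induction on the replacements, $V=O(\rho^2)$ throughout, and each replacement also adds $O(\rho)$. Since $V\ge0$ at the end,

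$$L\le\frac{\rho^2}{4\delta(1-1/m)s_m^2}+O(\rho).$$

The same bound follows for $N_C(\rho)$. Divide by $\rho^2$ and let $\rho\to\infty$. Then let $m\to\infty$, so that $s_m^2\to\sigma^2\exp(1)$, and let $\sigma$ increase to its upper limit. The uniform statement follows in the same way from the last assertion of Lemma 3.3. □

We turn to the lower bound. It starts from the slow orbit between two lines at a small angle, which is well known; see [5]. For a positive integer $k$, put

$$h=\frac1{4k},\qquad r=1-2h,\qquad B=1-(1+\alpha)h,\qquad G=\delta-(1+\alpha)(1+\beta)h.$$

Call $k$ *admissible* if $B>0$, $G>0$ and $(1+\beta)h<1$. All large $k$ are admissible. Define $X,Y>0$ and $\bar x,\bar y\in\mathbb R^2$ by

$$Y=(1-(1+\beta)h)X,\qquad hXY=BG,\qquad\bar x=(X,\alpha-1),\qquad\bar y=(Y,G).$$

The vector $\bar x-\bar y=(1+\beta)(hX,-B)$ is orthogonal to $\bar y$. Hence

$$P_{\mathbb R\bar y}(\bar x)=\bar y,\qquad P_{\mathbb R\bar y}^\mu(\bar x)=r(X,1+\alpha),\qquad P_{\mathbb R\times\{0\}}^\lambda P_{\mathbb R\bar y}^\mu(\bar x)=r\bar x.\tag{3.9}$$

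As $k\to\infty$,

$$\|\bar x\|^2\sim4\delta k,\qquad G\to\delta,\qquad r^{2k}\to\exp(-1).\tag{3.10}$$

**Lemma 3.5.** *If $k$ is admissible and $\rho\ge\|\bar x\|/(r^kG)$, then $N_C(\rho)\ge k$.*

*Proof.* Let $q$ be a unit boundary point of $C$ and $\nu$ a unit normal at $q$. Identify $(s,t)\in\mathbb R^2$ with $sq+t\nu$. Then $P_C(s,t)=(s,0)$ for $s,t\ge0$. Since $r^k\bar y\notin C$, there is a positive multiple $e$ of $\bar e$ for which $e+r^k\bar y$ is a boundary point of $C$. For $s\ge0$, the point $e+s\bar y$ lies in $\operatorname{int}C$ exactly when $s<r^k$.

Take $D=e+[0,1]\bar y$ and $x_0=e+\bar x$. Then $\gamma(e)=r^kG$ and $d\le\|\bar x\|$. By (3.9), $y_n=e+r^n\bar y$, so $l=k+1$. □

When $\lambda=2$, we can add to this orbit an oscillation across an edge.

**Lemma 3.6.** *Let $\lambda=2$ and $\omega=\omega(C)>0$, and let $k$ be admissible. Put*

$$T=r^k\tan\omega,\qquad\theta=r^kG\cos\omega+T\sin\omega,\qquad\gamma_k=\begin{cases}\theta&\text{if }G\le1,\\(r^{2k}G^2+T^2)^{1/2}&\text{if }G\ge1.\end{cases}$$

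*Then $\gamma_k\ge\theta$, and $N_C(\rho)\ge k$ whenever $\rho^2>(\|\bar x\|^2+T^2)/\gamma_k^2$.*

*Proof.* The inequality $\gamma_k\ge\theta$ follows from Cauchy–Schwarz. We first work in $\mathbb R^3$, with $W$ in place of $e+C$ and the rectangle

$$Q=\{(s\bar y,t):0\le s\le1,\ |t|\le T\}$$

in place of $D$. Starting from $(\bar x,T)$, the iteration gives

$$x_n'=(r^n\bar x,(-1)^nT),\qquad y_n'=(r^n\bar y,(-1)^nT)\qquad(0\le n\le k).\tag{3.11}$$

Indeed, (3.9) gives $P_Q^\mu(x_n')=(r^{n+1}X,r^{n+1},(-1)^nT)$. For $n<k$ this point satisfies the condition in (2.4), so the reflection changes the signs of its last two coordinates. In particular,

$$f(y_n')>f(y_k')=\theta\qquad(n<k).$$

We claim that

$$\xi\in Q,\ f(\xi)\ge\theta\ \Longrightarrow\ \operatorname{dist}(\xi,W)\ge\gamma_k.\tag{3.12}$$

For $G\le1$ this follows from $\operatorname{dist}(\xi,W)\ge f(\xi)$. For $G\ge1$, write $|\xi_3|=T-s$ with $s\ge0$. Then $\xi_2\ge r^kG+s\tan\omega\ge r^k$, so (2.4) applies and

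$$\operatorname{dist}(\xi,W)^2=\xi_2^2+\xi_3^2\ge r^{2k}G^2+T^2+2sT(G-1)\ge\gamma_k^2.$$

We now transfer the example to $C$, keeping $k$ fixed. Put $g=(0,-\theta/\cos\omega,0)\in W$, so that $f(\xi+g)=f(\xi)-\theta$. Take $c_j$ and $U_j$ from Lemma 2.1. Since $C$ and $W$ are cones,

$$\operatorname{dist}(c_j+U_jg,C)\to0,\qquad\operatorname{dist}(2c_j+U_j(\xi+g),C)\to\operatorname{dist}(\xi+g,W),\tag{3.13}$$

uniformly for $\xi\in Q$. Choose $\varepsilon_j\to0$ strictly larger than the errors in these limits, and put

$$e_j=c_j+U_jg+\varepsilon_j\bar e,\qquad\Phi_j(\xi)=e_j+c_j+U_j\xi,\qquad D_j=\Phi_j(Q).$$

By (2.2), $e_j\in\operatorname{int}C$, and $\Phi_j(\xi)\in\operatorname{int}C$ for every $\xi\in Q$ with $f(\xi)\le\theta$. Hence (3.12) and Lemma 2.1 give

$$\liminf_j\operatorname{dist}(e_j+C,D_j\setminus\operatorname{int}C)\ge\gamma_k.$$

Run (1.2) with $D_j$ and $e_j$ from the point $\Phi_j(x_0')$. Since $\Phi_j(0)\in(e_j+C)\cap D_j$, we have $d^2\le\|\bar x\|^2+T^2$. Moreover, $P_{D_j}\Phi_j=\Phi_jP_Q$, and $P_{e_j+C}\Phi_j-\Phi_jP_W\to0$ pointwise by Lemma 2.1. Nonexpansiveness and induction give $y_n-\Phi_j(y_n')\to0$ as $j\to\infty$, for each $n\le k$. By (3.13),

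$$\operatorname{dist}(y_n,C)\to\operatorname{dist}(y_n'+g,W)>0\qquad(n<k).$$

For large $j$ we therefore have an instance with $d/\gamma(e_j)\le\rho$ and $l\ge k$. □

Together these results give our main theorem.

**Theorem 3.7.** *Let $H$ be a real Hilbert space with $\dim H\ge2$, and let $C\ne H$ be a closed convex cone with nonempty interior. For fixed $\lambda\in(0,2]$ and $\mu\in(0,2)$, the iteration (1.2) terminates on every instance, and*

$$\lim_{\rho\to\infty}\frac{N_C(\rho)}{\rho^2}=\frac{K(\omega(C))}{4\delta\exp(1)},$$

*where $\delta=2/\lambda+2/\mu-2$ and $K$ is given by (3.1).*

*Proof.* Since $N_C$ is nondecreasing, Proposition 3.4 gives both termination and the upper bound. Write $K=K(\omega(C))$. If $\lambda<2$ or $\omega(C)=0$, then $K=\delta^2$, and we use Lemma 3.5. Otherwise we use Lemma 3.6, in which $\gamma_k^2\to K\exp(-1)$. In both cases (3.10) yields numbers $\rho_k$ with

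$$N_C(\rho_k)\ge k,\qquad\rho_k^2\sim4\delta\exp(1)\,k/K.$$

The lower bound follows by monotonicity of $N_C$. □

## 4. CONSEQUENCES FOR THE EXACT REFLECTION

We first determine how far (1.3) can be improved when $\lambda=2$.

**Theorem 4.1.** *Let $\lambda=2$.*

*(i) Fix $\mu\in(0,2)$, and let $N(\rho)$ be the supremum of $N_C(\rho)$ over all obtuse $C$ and all $H$. Then*

$$\lim_{\rho\to\infty}\frac{N(\rho)}{\rho^2}=\frac1{\exp(1)}\begin{cases}\dfrac1{2\mu(2-\mu)}&\text{if }1\le\mu<2,\\[2mm]\dfrac1{\mu(2-\mu)}-\dfrac12&\text{if }0<\mu\le1.\end{cases}$$

*(ii) If $\omega(C)=\pi/4$, then for all $\mu\in(0,2)$ and all $\rho\ge6$,*

$$N_C(\rho)\ge\frac{\rho^2-25}{2\exp(1)\,\mu(2-\mu)}.$$

*Proof.* Since $\mu(2-\mu)=4\beta/(1+\beta)^2$, the right-hand side in (i) equals $K(\pi/4)/(4\beta\exp(1))$. So (i) follows from Proposition 3.4 and from Theorem 3.7 applied to $\mathbb R^3_+$.

For (ii), take

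$$k=\Bigl\lfloor\frac{\rho^2-19}{2\exp(1)\,\mu(2-\mu)}\Bigr\rfloor.$$

As $\rho\ge6$ and $\mu(2-\mu)\le1$, we have $k\mu(2-\mu)\ge2$. Thus $\mu k>1$ and $(2-\mu)k>1$, so $k$ is admissible. With $\alpha=0$ and $\omega=\pi/4$, the definitions give

$$\|\bar x\|^2=\frac{4\beta kr}{1-1/(2\mu k)},\qquad T=r^k,\qquad\sqrt2\,\theta=r^k(1+G)=r^k(1+\beta)(1-h).$$

Using $r\le(1-h)^2$ and $r^{-2k}\le\exp(1)(1+1/k)$, we obtain

$$\begin{aligned}\frac{\|\bar x\|^2+T^2}{\theta^2}&\le2\exp(1)\,\mu(2-\mu)\,k\Bigl(1+\frac1{\mu k}\Bigr)\Bigl(1+\frac1k\Bigr)+2\\&\le2\exp(1)\,\mu(2-\mu)\Bigl(k+2+\frac1\mu\Bigr)+2\\&<2\exp(1)\,\mu(2-\mu)\,k+19\le\rho^2.\end{aligned}$$

The strict inequality uses $(2-\mu)(1+2\mu)\le25/8$. Lemma 3.6 gives $N_C(\rho)\ge k$. The stated bound follows because $2\exp(1)\,\mu(2-\mu)<6$. □

Part (ii) allows $\mu$ to depend on $\rho$. Together with (1.4), it shows that on orthants and semidefinite cones of order at least three, for any $\rho\ge6$, no choice of $\mu$ lets the projection reflection method improve the worst case of alternating projections by more than five iterations.

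On a single instance, reflection can be far slower than projection.

**Proposition 4.2.** *Let $\lambda=2$, $1\le\mu<2$, $C=\mathbb R^3_+$ and $e=(1,1,1)$. There is a sequence of instances, with $D$ a two-dimensional linear subspace, along which $l\to\infty$ and*

$$l\sim\frac{d^2}{2\exp(1)\,\mu(2-\mu)\,\gamma(e)^2}.$$

*On each of them, alternating projections terminate with $l=1$.*

*Proof.* Use the notation of Lemma 3.6 with $\omega=\pi/4$. By scaling, we may take $e=\theta(1,1,1)$. Put $s=\sqrt2\,\theta/G$. As $k\to\infty$,

$$s\to(1+1/\beta)\exp(-1/2)>1,$$

so $s>1$ and $X<sY-\theta$ for large $k$. Consider the affine isometry

$$\Phi(\xi)=\Bigl(\theta-\frac{\xi_2+\xi_3}{\sqrt2},\ \theta-\frac{\xi_2-\xi_3}{\sqrt2},\ sY-\xi_1\Bigr).$$

It satisfies

$$\Phi^{-1}(e+C)=W\cap\{\xi_1\le sY-\theta\},\qquad\Phi^{-1}(\operatorname{int}C)=\{f<\theta,\ \xi_1<sY\}.$$

The plane $D=\Phi(\mathbb R\bar y\times\mathbb R)$ contains $\Phi(s\bar y,0)=0$, so it is a subspace. Take $x_0=\Phi(\bar x,T)$. The constraints on $\xi_1$ stay inactive, so the iterates up to index $k$ are the images of (3.11). Hence $l\ge k$. Also $\gamma(e)\ge\theta$ and $d^2\le\|\bar x\|^2+T^2$. The asymptotic formula follows from (3.10) and Theorem 3.7.

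Now run alternating projections from the same point, in the coordinates $\xi$. We have $y_0=(Y,G,T)$ and $x_1=(Y,-t,t)$, where $t=\max\{0,(T-G)/2\}$. The second coordinate of $y_1$ is less than $G$, and the third is $t$. Therefore

$$\sqrt2\,f(y_1)<G+t\le\max\{G,T\}<\sqrt2\,\theta,$$

because $\sqrt2\,\theta=sG=T(1+G)$. Thus $y_1$ solves (1.1), while $f(y_0)>\theta$. □

The loss caused by the edge can be avoided without any extra projection. The midpoint $(y_n+y_{n+1})/2$ lies in $D$, so it may be tested in place of $y_n$.

**Theorem 4.3.** *Under the assumptions of Theorem 3.7, define $\overline N_C(\rho)$ like $N_C(\rho)$, but using the least $n$ with $(y_n+y_{n+1})/2\in\operatorname{int}C$. Then $\overline N_C(\rho)/\rho^2$ tends to (1.5), also when $\lambda=2$.*

*Proof.* Suppose that the midpoints with $n<L$ lie outside $\operatorname{int}C$. The proofs of (3.5) and of property (a) in Lemma 3.3 do not use the stopping test. Now (3.5) gives $1\le\delta\sigma_n+M\eta$, so (b) holds for any $\sigma<1/\delta$ once $\eta$ is small. The proof of Proposition 3.4 then gives the upper bound $\delta/(4\exp(1))$, which is (1.5). In the instance of Lemma 3.5, the midpoints with $n<k$ lie outside $\operatorname{int}C$. This gives the matching lower bound. □

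For $\lambda=2$, $\omega(C)=\pi/4$ and $1\le\mu<2$, this change divides the worst-case coefficient by $2/(2-\mu)^2$.

## 5. CONCLUSION

For fixed parameters, we have found the leading term of the worst-case iteration count of (1.2) on each closed convex cone with nonempty interior, other than the whole space, in dimension at least two. Obtuseness is not needed. The cone matters only at $\lambda=2$, through $\omega(C)$, and testing midpoints removes this dependence. For $\lambda=2$ and $1\le\mu<2$, the bound of [7] has the correct dependence on both $\rho$ and $\mu$, and its asymptotic slack is exactly $2\exp(1)$. We have not determined the lower-order terms. Apart from Theorem 4.1(ii), our results do not cover parameters that vary with $\rho$.
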